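# Transport Gain: An Exact Stability Criterion for Momentum Optimizers on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when steepest descent with transported momentum, the family containing Signum, Lion and Muon, is stable on a curved parameter space. Stability means that, on every loss with Lipschitz gradient, the long run mean gradient norm vanishes with the step size $h$ and the disturbances, while the memory length $\tau=h/(1-\beta_2)$ stays fixed. For any compact manifold of dimension at least three and any Lipschitz family of norms, we define a transport gain $G$ that does not involve the loss. The optimizer is stable if $G<1$ and unstable if $G>1$. No descent alignment is assumed. For Lion type momentum, the instability occurs on one smooth loss, with exact gradients, zero initial momentum and an open set of starting points.

The criterion classifies the optimizers that tolerate every memory length. For Muon type momentum, the norm must be conserved along geodesics. For Lion type momentum at all interpolation weights, it must be invariant under parallel transport. Muon on the Stiefel manifold is therefore always stable, whereas projected Muon on the sphere of $d\times d$ matrices loses stability at $\tau=1/\sqrt{d-1}$.

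## 1 Introduction

Signum [2], Lion [3] and Muon [4] average past gradients and then take a steepest descent step in a chosen norm. In Euclidean space, their continuous time limits dissipate the loss plus a multiple of the dual norm of the momentum [5, 6]. This holds however long the memory is. These methods are now also run on spheres, Stiefel manifolds and other curved spaces [7–11], where a tangent momentum has to be carried from one point to the next.

Wang, Patil and Dixon [1] model such optimizers as feedback systems on a Riemannian manifold and ask for one geometric principle behind their stability. Their ultimate boundedness theorem assumes that the target direction is aligned with the current gradient. Momentum does not guarantee this, since it can carry the iterate uphill. The theorem also assumes that the direction field nearly commutes with transport, which leaves open how much failure to commute can be tolerated.

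In this paper we address the question: *which combinations of manifold, norm and momentum are stable on every loss?* Parallel transport preserves the Riemannian length of the momentum, but it can increase the norm in which the optimizer stores energy. We compute when this gain overcomes the damping. Our contributions are as follows.

**(i) Exact Criterion:** A single number separates stability from instability. Below the threshold we construct a Lyapunov function, and above it we construct a loss on which the iterates circulate forever.

**(ii) Classification:** Stability at every memory length is equivalent to a conservation law. In negative curvature, only normalized momentum has this property.

**(iii) Thresholds and Synthesis:** We evaluate the criterion on spheres and matrix manifolds, and give a scalar feedback that removes the instability of exact runs for every norm.

## 2 Related Work

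Hamiltonian descent [5] and the Lion-$\mathcal K$ analysis [6] supply the flat Lyapunov function that ours extends. On manifolds, norm constrained steps are developed in [7–9]. The momentum guarantees in [10, 11], like the Euclidean analysis in [12], use parameters with $h/(1-\beta_2)\to0$. The tracking error term in this type of analysis does not vanish at fixed memory length. That holonomy interferes with adaptive and momentum methods was observed in [13, 14]. We know of no earlier matching necessary and sufficient conditions in this setting.

Several of our tools are classical. The Lyapunov function follows the available storage construction of Willems [15]. The counterexamples impose a constraint through a stiff potential, as in [16]. The feedback adapts the scaled transport of Sato and Iwai [17] to a general norm. The classification uses the Berger–Simons theorem [18], as Szabó [19] did for Berwald metrics.

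## 3 Geometric Setup and Problem Formulation

### 3.1 The Riemannian Configuration

Let $\mathcal M$ be a compact connected smooth Riemannian manifold without boundary, with $\dim\mathcal M\ge3$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for its metric and norm. Along a curve, $\nabla_t$ is the Levi-Civita derivative and $P_{r\to t}$ is parallel transport.

Steps are measured by a norm $F$ on each tangent space. We assume only that $F$ is locally Lipschitz on $T\mathcal M$. Let $N$ be the dual norm. For $\delta\ge0$, the approximate steepest directions are

$$\Phi_\delta(c)=\{u:\ F(u)\le1+\delta,\ \ \langle c,u\rangle\ge N(c)-\delta\},\qquad \Phi=\Phi_0 .$$

The $\ell_\infty$ norm gives the sign, and the spectral norm gives the polar factor. A Lipschitz path $\gamma$ is *admissible* if $F(\dot\gamma)\le1$ almost everywhere.

Fix a smooth retraction $R$ and a linear vector transport $\mathcal T$. For a step $\xi$, we require $\mathcal T$ to agree with parallel transport along the retraction curve up to $O(\|\xi\|^2)$. Tangent projection on an embedded manifold qualifies.

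### 3.2 The Optimizer as an Extended Dynamical System

A *loss* is a function $f\in C^{1,1}(\mathcal M)$. Put $g_k=\operatorname{grad}f(\theta_k)$. A *run* with disturbance level $\delta$ is a sequence satisfying

$$
\begin{aligned}
c_k&=\beta_1m_k+(1-\beta_1)\hat g_k, & \|\hat g_k-g_k\|&\le\delta,\\
\theta_{k+1}&=R_{\theta_k}(-hu_k), & u_k&\in\Phi_\delta(c_k),\\
m_{k+1}&=\mathcal T_k\big(\beta_2m_k+(1-\beta_2)\hat g_k\big).
\end{aligned}\tag{1}
$$

Here $\mathcal T_k$ is the transport along step $k$. This is the template of [1] with lifting parameter one and a steepest descent direction field. As in [1], the memory moves by $O(h)$ per step:

$$\beta_2=1-h/\tau,\qquad 0\le\beta_1=\beta_1(h)\le\beta_2,\qquad \beta_1\to b\ \text{ as }h\to0 .$$

Lion has a fixed interpolation weight $b<1$. Signum and Muon have $\beta_1=\beta_2$, or $\beta_1=\beta_2^2$ with Nesterov momentum, so $b=1$.

**Definition 3.1.** The pair $(b,\tau)$ is *stable* if, for every loss,

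$$\lim_{(h,\delta)\to0}\ \sup_{\text{runs}}\ \limsup_{K\to\infty}\frac1K\sum_{k<K}\|g_k\|=0 .$$

Otherwise it is *unstable*.

## 4 The Transport Gain Criterion

### 4.1 Closed Loop Dynamics

With $g=\operatorname{grad}f(\theta)$, the limit of (1) is the differential inclusion

$$-\dot\theta=u\in\Phi(c),\qquad c=bm+(1-b)g,\qquad \tau\nabla_tm=g-m.\tag{2}$$

For $b<1$, put $\sigma=(1-b)\tau$. The last equation is then $\sigma\nabla_tm=c-m$.

### 4.2 Lyapunov Function Synthesis

First let $b<1$. Along an admissible path $\gamma$ with $u=-\dot\gamma$, average the future directions:

$$w(t)=\int_t^\infty\frac{e^{-(r-t)/\sigma}}{\sigma}P_{r\to t}u(r)\,dr,\qquad \Gamma(\sigma)=\sup_{\gamma\text{ admissible}}F\big(w(0)\big).\tag{3}$$

Since $\sigma\nabla_tw=w-u$, any solution of $\sigma\nabla_tm=c-m$ satisfies

$$\sigma\frac d{dt}\langle m,w\rangle=\langle c,w\rangle-\langle m,u\rangle.\tag{4}$$

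Along (2), we also have $(1-b)\dot f=-N(c)+b\langle m,u\rangle$. The indefinite terms cancel:

$$(1-b)\frac d{dt}\big[f+b\tau\langle m,w\rangle\big]=-N(c)+b\langle c,w\rangle\le-\big(1-b\Gamma(\sigma)\big)N(c).$$

When $b\Gamma(\sigma)<1$, maximizing the bracket over admissible futures gives a Lyapunov function of the state $(\theta,m)$.

For $b=1$, only geodesics matter. Along a geodesic $\gamma$ with $\|\dot\gamma\|=1$, the Riemannian length of a unit step is

$$\ell(s)=1/F(\dot\gamma(s)).$$

Let $\kappa$ be the supremum of the Lipschitz constants of $\ell$ over all such geodesics. Lemma A.2 shows that, along (2),

$$\frac d{dt}\big[f+\tau N(m)\big]=(\tau\chi-1)N(m)\qquad\text{for some }|\chi(t)|\le\kappa.\tag{5}$$

We therefore define the *transport gain*

$$G(b,\tau)=\begin{cases}b\,\Gamma\big((1-b)\tau\big),&b<1,\\ \tau\kappa,&b=1.\end{cases}$$

### 4.3 Stability and Its Converse

**Theorem 4.1.** In the setting of Section 3, the following hold.

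**Ultimate Boundedness.** If $G<1$, then $(b,\tau)$ is stable. If also $b<1$, then for every loss there is a constant $C$ such that all runs with small $h,\delta$ satisfy

$$\frac1K\sum_{k<K}\|g_k\|\le C\Big(\frac{1+\|m_0\|}{hK}+h+\delta\Big).\tag{6}$$

**Instability.** If $G>1$, then $(b,\tau)$ is unstable.

**Attracting Circulation.** If $G>1$ and $b<1$, there exist $f\in C^\infty(\mathcal M)$, an embedded closed curve, a nonempty open set $U\subset\mathcal M$, and constants $h_0,c_0>0$ with the following property. Every run with $h\le h_0$, $0\le\delta\le h_0$, $\theta_0\in U$ and $m_0=0$ travels forever around a tube about the curve, and

$$\liminf_{K\to\infty}\frac1K\sum_{k<K}\|g_k\|\ge c_0 .$$

Appendix A contains the proof. In particular, no other Lyapunov function can certify stability beyond $G=1$.

## 5 Classification of Modern Optimizers

Call $F$ *parallel* if every parallel transport preserves it.

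**Theorem 5.1.**

**Signum and Muon Momentum.** The pair $(1,\tau)$ is stable for all $\tau$ if and only if $F(\dot\gamma)$ is constant along every geodesic. If $\mathcal M$ has negative sectional curvature, this holds only for constant multiples of $\|\cdot\|$.

**Lion Momentum.** The pair $(b,\tau)$ is stable for all $b<1$ and all $\tau$ if and only if $F$ is parallel. Suppose this holds and the restricted holonomy group is irreducible. Then either $F$ is a constant multiple of $\|\cdot\|$, or $\mathcal M$ is locally symmetric of rank at least two.

The two conditions differ on manifolds used in practice.

**Theorem 5.2.** Give each manifold below its standard metric, and assume its dimension is at least three.

**Symmetric Spaces.** The spectral norm on $SO(n)$ or on a Grassmannian is stable for all $(b,\tau)$.

**Stiefel Manifolds.** On $\mathrm{St}(n,r)$ with $2\le r<n$ and the Frobenius metric, every $O(n)\times O(r)$ invariant norm is stable for $b=1$ and all $\tau$. For the spectral norm there is $b_0<1$ such that every $b\in(b_0,1)$ is unstable for all large $\tau$.

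**Spheres.** Take the unit sphere of $\mathbb R^d$ with $N$ the $\ell_1$ norm, or the Frobenius unit sphere of matrices with smaller side $d\ge2$ and $N$ the nuclear norm. Put $x=\tau\sqrt{d-1}$.

- If $x<1$, every $b\in[0,1]$ is stable.
- If $x>1$, then $b=1$ is unstable.
- For fixed $x>1$ and $b\in(0,1)$, attracting circulation occurs for all large $d$.

The Stiefel statement covers both the exact spectral step of [7, 8] and the tangent projection of the polar factor. The sphere statement concerns the projected sign and polar factor. Its threshold is reached when $h\sqrt d$, the length of a full unprojected step, is about $1-\beta_2$.

**Smoothing Does Not Remove the Circulation.** On the sphere, the projection of the field $\tanh(Ac)$, the smoothing proposed in [1], lies in $\Phi_{d/A}(c)$. Multiplying the loss by a constant has the same effect as multiplying $A$. Hence, whenever $b<1$ and $G>1$, the circulation persists for every $A>0$ on a rescaled loss.

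**A Stabilizing Feedback.** It suffices to prevent transport from increasing $N$.

**Proposition 5.3.** Put $\tilde m_k=\beta_2m_k+(1-\beta_2)g_k$, and replace the last line of (1) by

$$m_{k+1}=\min\Big\{1,\frac{N(\tilde m_k)}{N(\mathcal T_k\tilde m_k)}\Big\}\,\mathcal T_k\tilde m_k,$$

with $m_{k+1}=0$ if $\tilde m_k=0$. For every $F$, $\tau$ and loss, runs with $\delta=0$, $m_0=0$ and small $h$ satisfy

$$\frac1K\sum_{k<K}\|g_k\|^2\le C\Big(\frac1{hK}+h\Big),$$

where $C$ is independent of $\beta_1\in[0,\beta_2]$.

These three results are proved in Appendix B.

## 6 Limitations and Future Directions

We do not decide the boundary case $G=1$. At $b=1$, the stability statement has no rate, and the counterexample uses disturbances that tend to zero with $h$. Whether an attracting example without disturbances always exists there remains open. The thresholds are worst case over all losses, so a given loss may tolerate longer memory. Second moment states and lifting parameters below one are not covered.

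## 7 Conclusion

The stability of steepest descent with momentum is governed by how parallel transport distorts the step norm. The transport gain measures this distortion and locates the threshold. To tolerate arbitrarily long memory, an optimizer needs either a norm that its geometry conserves or a feedback that removes the energy added by transport.

## References

[1] Y. Wang, O. S. Patil, W. E. Dixon. Riemannian Lyapunov framework: Optimization as closed loop control on Riemannian manifolds. arXiv:2601.22284, 2026.

[2] J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, A. Anandkumar. signSGD: Compressed optimisation for non-convex problems. ICML, 2018.

[3] X. Chen et al. Symbolic discovery of optimization algorithms. NeurIPS, 2023.

[4] K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

[5] C. J. Maddison, D. Paulin, Y. W. Teh, B. O'Donoghue, A. Doucet. Hamiltonian descent methods. arXiv:1809.05042, 2018.

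[6] L. Chen, B. Liu, K. Liang, Q. Liu. Lion secretly solves constrained optimization, as Lyapunov predicts. ICLR, 2024.

[7] J. Bernstein. Modular manifolds. Thinking Machines blog, 2025.

[8] M. Solonko, A. Molozhavenko, M. Rakhuba. Muon on the Stiefel manifold admits an exact closed-form update. arXiv:2608.06218, 2026.

[9] Y. Li et al. iMuon: Intrinsic spectral optimization on Riemannian matrix manifolds. arXiv:2605.09238, 2026.

[10] F. Hübler, K. Lion, A. Orvieto, N. He. Muown implicitly performs angular step-size decay. arXiv:2606.23637, 2026.

[11] Y. Zeng, Q. Deng, D. Ge, Y. Ye. Infeasible momentum orthogonalized methods for optimization on the Stiefel manifold. arXiv:2610.41406, 2026.

[12] A. Cutkosky, H. Mehta. Momentum improves normalized SGD. ICML, 2020.

[13] G. Bécigneul, O.-E. Ganea. Riemannian adaptive optimization methods. ICLR, 2019.

[14] M. Lezcano-Casado. Adaptive and momentum methods on manifolds through trivializations. arXiv:2010.04617, 2020.

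[15] J. C. Willems. Dissipative dynamical systems, part I. Arch. Rational Mech. Anal. 45, 1972.

[16] H. Rubin, P. Ungar. Motion under a strong constraining force. Comm. Pure Appl. Math. 10, 1957.

[17] H. Sato, T. Iwai. A new, globally convergent Riemannian conjugate gradient method. Optimization 64, 2015.

[18] J. Simons. On the transitivity of holonomy systems. Ann. of Math. 76, 1962.

[19] Z. I. Szabó. Positive definite Berwald spaces. Tensor (N.S.) 35, 1981.

[20] D. V. Anosov. Geodesic flows on closed Riemannian manifolds of negative curvature. Proc. Steklov Inst. Math. 90, 1967.

[21] A. Edelman, T. A. Arias, S. T. Smith. The geometry of algorithms with orthogonality constraints. SIAM J. Matrix Anal. Appl. 20, 1998.

[22] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*, Chapter VI. Princeton, 1970.

## A Proof of Theorem 4.1

### A.1 Preliminaries

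By compactness, $F$, $N$ and $\|\cdot\|$ are uniformly equivalent. Embed $\mathcal M$ isometrically in a Euclidean space. Then $\dot m=\nabla_tm+\mathrm{II}(\dot\theta,m)$, where $\mathrm{II}$ is the second fundamental form.

This equation is linear in $\dot\theta$. If curves of bounded speed converge locally uniformly, their velocities converge weak-\* and their parallel transports converge locally uniformly. The averages $w$ in (3) then converge too. Bounds on $F(\dot\theta)$ pass to the limit by convexity.

For $\delta\le1$ and small $h$, every run satisfies

$$f(\theta_{k+1})\le f(\theta_k)-h\langle g_k,u_k\rangle+Ch^2.\tag{7}$$

Since $\|\mathcal T_k\|\le1+O(h^2)$, we also have $\|m_k\|\le C(1+\|m_0\|)$. Eventually $\|m_k\|\le B$, where $B$ depends only on $f$.

**Lemma A.1.**

(a) Any sequence of runs with $h,\delta\to0$ and bounded initial momenta, interpolated at times $kh$, has a subsequence converging locally uniformly to a solution of (2).

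(b) Sampling a bounded solution of (2) at times $kh$ gives a run with $\delta=O(h+|\beta_1-b|)$.

*Proof.* (a) Up to $O(h)$, the difference quotients of $\theta_k$ and $m_k$ are $-u_k$ and $(\hat g_k-m_k)/\tau-\mathrm{II}(u_k,m_k)$. These are bounded. Along a subsequence, $(\theta,m,c)$ therefore converges locally uniformly and $u$ converges weak-\*. The equations are affine in $u$ and pass to the limit. So do the inequalities defining $\Phi_\delta$.

(b) Set $u_k=-h^{-1}R_{\theta_k}^{-1}(\theta_{k+1})$. This is within $O(h)$ of the transported mean of $u$ over the step, so $u_k\in\Phi_{O(h)}(c(kh))$. Define $\hat g_k$ by the last line of (1). Since $\nabla_tm$ is Lipschitz,

$$\mathcal T_k^{-1}m_{k+1}=m_k+(h/\tau)(g_k-m_k)+O(h^2).$$

Hence $\hat g_k=g_k+O(h)$ and $c_k=c(kh)+O(h+|\beta_1-b|)$. ∎

**Lemma A.2.** Let $(\theta,m)$ be a Lipschitz curve in $T\mathcal M$ with $u=-\dot\theta\in\Phi(m)$ almost everywhere. Then, almost everywhere,

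$$\frac d{dt}N(m)=\langle\nabla_tm,u\rangle+\chi N(m),\qquad|\chi|\le\kappa.$$

We set $\chi=0$ where $m=0$.

*Proof.* Both derivatives vanish almost everywhere on $\{m=0\}$. Consider a time $t$ at which $m\ne0$ and $\theta,m,N(m)$ are differentiable. Then $F(u)=1$. Let $\gamma$ be the geodesic with $\dot\gamma(0)=-u$, and put $\tilde m(r)=P_{0\to r}(m+r\nabla_tm)$ along it.

The curves $\tilde m(r)$ and $m(t+r)$ are tangent in $T\mathcal M$ at $r=0$. The Lipschitz constant of $1/F(\dot\gamma)$ is unchanged by affine reparametrization, so it is at most $\kappa$. Testing against $-\dot\gamma(r)/F(\dot\gamma(r))$ gives

$$N(m(t+r))=N(\tilde m(r))+o(r)\ge\big(N(m)+r\langle\nabla_tm,u\rangle\big)(1-\kappa|r|)+o(r).$$

Let $r\to0$ from both sides. ∎

For $b=1$, substituting $\tau\nabla_tm=g-m$ proves (5).

### A.2 Stability When $G<1$

**The case $b<1$.** Define $q$ by $1-q=(1-\beta_2)/(1-\beta_1)$. Then

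$$m_{k+1}=\mathcal T_k\big(qm_k+(1-q)c_k\big).\tag{8}$$

Put

$$w_k=(1-q)\sum_{j\ge0}q^j\,\mathcal T_k^*\cdots\mathcal T_{k+j-1}^*u_{k+j}.$$

These vectors are uniformly bounded for small $h$. Moreover,

$$F(\mathcal T_k^*w_{k+1})\le\Gamma(\sigma)+o(1)\qquad\text{as }h,\delta\to0,$$

uniformly over runs and $k$. Indeed, any sequence of interpolated position curves, started at the indices in question, has a subsequence converging to an admissible path. The sums then converge to the integral (3), because their tails are uniformly small.

From (8) and $w_k=(1-q)u_k+q\mathcal T_k^*w_{k+1}$,

$$\langle m_{k+1},w_{k+1}\rangle-\langle m_k,w_k\rangle=(1-q)\big(\langle c_k,\mathcal T_k^*w_{k+1}\rangle-\langle m_k,u_k\rangle\big).$$

Set $V_k=f(\theta_k)+\beta_1\tau\langle m_k,w_k\rangle$. Using (7) and $(1-\beta_1)\hat g_k=c_k-\beta_1m_k$, we obtain

$$V_{k+1}-V_k\le-\frac{h\,(1-G-o(1))}{1-\beta_1}N(c_k)+Ch(h+\delta).$$

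Summing bounds the mean of $N(c_k)$ by the right side of (6). Equation (8) gives $h\sum_{k<K}\|m_k\|\le C\|m_0\|+Ch\sum_{k<K}N(c_k)$. Finally, $\|g_k\|\le C(\|c_k\|+\|m_k\|)+\delta$. This proves (6).

**The case $b=1$.** By (5), every solution with $\|m(0)\|\le B$ has bounded $m$ and $\int_0^\infty\|m\|\,dt\le C$. Since $\nabla_tg$ is bounded,

$$\int_0^T\|g\|^2dt=\tau\big[\langle g,m\rangle\big]_0^T+\int_0^T\langle g-\tau\nabla_tg,m\rangle\,dt\le C',$$

with $C'$ independent of $T$.

Fix $T$. By Lemma A.1(a), for small $h,\delta$, every block of $\lceil T/h\rceil$ steps starting with $\|m\|\le B$ has mean gradient norm at most $2\sqrt{C'/T}$. Every run eventually consists of such blocks. Since $T$ is arbitrary, $(1,\tau)$ is stable. ∎

### A.3 Attracting Circulation When $b<1$ and $G>1$

The loss will be a steep closed valley. We choose its course, then the height of its floor, and finally the steepness of its walls.

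**Step 1: the curve.** Consider a smooth embedded closed curve $\alpha$, parametrized by $F$ arclength $s$, with period $S$. Put $e=-\dot\alpha$, and define $w$ by (3). Where the norm is differentiable at $e(s)$, let $\nu(s)$ be its gradient. This is the unique vector with

$$N(\nu)=\langle\nu,e\rangle=1 .$$

Put $\omega=1/(4\tau)$. We claim that there are constants $T_1,C,\varepsilon_0>0$, and curves with arbitrarily large $S$, such that:

1. The vector $\nu(s)$ exists for almost every $s$.
2. The function $1-b\langle\nu,w\rangle$ is at most $-\varepsilon_0$ on one subinterval of $(0,T_1+1)$, and at least $\varepsilon_0$ on another.
3. The propagator of $\sigma\nabla_sm=b\langle m,e\rangle\nu-m$ from $s'$ to $s\ge s'$ has norm at most $Ce^{-\omega(s-s')}$.

Since $G>1$, some admissible path from a point $o$ has $bF(w(0))>1$. Follow it for a long time and then return to $o$, arriving at time $T_1$. The weight in (3) decays, so we can ensure that $bF(w(0))\ge1+2\varepsilon_0$ for every admissible continuation, with $0<\varepsilon_0<1/2$. Rest at $o$ until time $S$, and repeat periodically. For large $S$, this path has $w(T_1)$ close to zero.

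Approximate it uniformly as follows. Inscribe a fine geodesic polygon. Add small detours so that the $F$ length of each piece equals its time step up to a factor $1+o(1)$. Just after $s=0$, insert an arbitrarily short edge starting with $e=w(0)/F(w(0))$. Round the corners and perturb to an embedding, which is possible in dimension at least three. The arclength parametrizations converge to the original path. We keep the name $S$ for the slightly changed period.

A further arbitrarily small perturbation gives property 1. The vectors at which $F$ is not differentiable in the fiber form a conical null set in $T\mathcal M$. Perturb a smooth parametrization along finitely many vector fields whose values and first derivatives span at every point. At each time, the map from perturbation parameters to the velocity in $T\mathcal M$ is a submersion. Fubini's theorem gives property 1 for almost every small perturbation.

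On the inserted edge,

$$b\langle\nu,w\rangle\ge bF(w)-bF\big(w-F(w)e\big)\ge1+\varepsilon_0$$

for a close enough approximation. Near $T_1$, the vector $w$ is small. This proves property 2.

On $[T_1,S]$, use a parallel frame. In it, $N$ and $F$ are arbitrarily close to fixed dual norms $N_o$ and $F_o$. The equation in property 3 therefore gives

$$\sigma\frac d{ds}N_o(m)\le-\frac{1-b}2N_o(m),$$

which is decay at rate $2\omega$. Each passage through $[0,T_1]$, including the changes of norm, costs a factor independent of $S$. For large $S$ this factor is absorbed by $e^{\omega S}$, which proves property 3.

**Step 2: the floor.** Constants in this step are independent of $S$. Start with the function $e^{-\omega s}$ on $[0,S]$. Add a nonnegative bump of mass at most $e^{-\omega S}$ at the right endpoint, so that the periodic extension is continuous. By property 2, a further nonnegative bump of bounded mass inside $(0,T_1+1)$ yields a continuous periodic function $\mu$ with

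$$\mu(s)\ge e^{-\omega s}\quad(s\ge0),\qquad\int_0^S\mu\,\big(1-b\langle\nu,w\rangle\big)\,ds=0.\tag{9}$$

Let $m^*$ be the periodic solution of $\sigma\nabla_sm^*=\mu\nu-m^*$. Variation of constants and $1/\sigma>\omega$ give $\|m^*(0)\|\le Ce^{-\omega S}$.

Integrating (4) over a period and using (9) shows that $b\langle m^*,e\rangle-\mu$ has mean zero. Hence there is a periodic $C^1$ function $\varphi$ with

$$(1-b)\varphi'=b\langle m^*,e\rangle-\mu.$$

Thus $m^*$ solves the linear equation

$$\sigma\nabla_sm=p\,\nu-m,\qquad p=b\langle m,e\rangle-(1-b)\varphi',\tag{10}$$

with $p=\mu>0$. By property 3, it attracts all solutions of (10) exponentially. For large $S$, the solution with $m(0)=0$ has

$$p(s)\ge\mu(s)-Ce^{-\omega S}e^{-\omega s}\ge\mu(s)/2 .$$

Fix such an $S$. By property 3, both solutions depend continuously on $\varphi'$, uniformly for $s\ge0$. We may therefore replace $\varphi$ by a smooth function on the embedded curve, and $m^*$ by the new periodic solution, while keeping $p$ bounded below by a positive constant along both. The function $\varphi$ is not constant, since otherwise $m^*=0$ and $p=0$.

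**Step 3: the walls.** Let $\mathcal U$ be a closed tubular neighborhood of $\alpha$, with $s$ defined on it by nearest point projection. Choose a smooth function $\psi$ equal to $\operatorname{dist}(\cdot,\alpha)^2$ on $\mathcal U$ and positive outside it. Extend $\varphi$ smoothly to $\mathcal M$, constant along normal geodesics in $\mathcal U$. Extend $m^*$ and $e$ to $\mathcal U$ by parallel transport along these geodesics, and rescale $e$ so that $F(e)=1$. Then $e\perp\operatorname{grad}\psi$. Set

$$f_\lambda=\varphi+\lambda\psi,\qquad D_\lambda(\theta,m)=\lambda\psi(\theta)+\|m-m^*(\theta)\|,\qquad Q_\lambda=\{\theta\in\mathcal U,\ D_\lambda\le\varepsilon\}.$$

*Claim.* There are $\varepsilon,T>0$ such that the following holds for all large $\lambda$. Every solution of (2) for $f_\lambda$ starting in $Q_\lambda$, or at $(\alpha(0),0)$, stays in a tube of half the radius on $[0,T]$. It advances by more than $2S$ in $s$ and ends with $D_\lambda<\varepsilon/2$.

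To prove this, take any sequence of such solutions with $\lambda\to\infty$. Put $E=\lambda\psi(\theta)$ and $a=bm+(1-b)\operatorname{grad}\varphi$. Then $c=a+(1-b)\lambda\operatorname{grad}\psi$, so

$$(1-b)\dot E=-N(c)+\langle a,u\rangle.\tag{11}$$

Choose $C_0$ with $\|\cdot\|\le C_0N$. The function $Z=(1-b)E+\sigma\|m\|/(2C_0)$ satisfies

$$\dot Z\le-\tfrac12N(c)+C(1+Z).$$

By Gronwall's inequality, $E$, $\|m\|$ and $\int_0^TN(c)\,dt$ are bounded independently of $\lambda$. The distance to $\alpha$ is therefore $O(\lambda^{-1/2})$, and $m$ has uniformly bounded variation.

Since $E=\frac12\operatorname{dist}(\theta,\alpha)\,\lambda\|\operatorname{grad}\psi\|$, we get $\int_0^TE\,dt=O(\lambda^{-1/2})$. Choose $t_\lambda\to0$ with $E(t_\lambda)\to0$. Integrating (11) on $[0,t_\lambda]$ and using $\sigma\nabla_tm=c-m$ gives

$$\|m(t_\lambda)-m(0)\|\le(C_0/\tau)E(0)+o(1).\tag{12}$$

By the theorems of Arzelà–Ascoli and Helly, pass to a subsequence on which:

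- $\theta(t)\to\alpha(s(t))$ uniformly;
- $u\to\dot s\,e$ weak-\*, with $|\dot s|\le1$;
- $m\to\bar m$ pointwise and boundedly.

Then $\langle c,e\rangle=\langle a,e\rangle$ converges pointwise and boundedly to $p=b\langle\bar m,e\rangle-(1-b)\varphi'$. Integrating (11) from $t_\lambda$ to $T$ shows that

$$(1-b)E(T)+\int_{t_\lambda}^T\big(N(c)-|\langle c,e\rangle|\big)\,dt\ \longrightarrow\ \int_0^T\big(p\dot s-|p|\big)\,dt.$$

Both terms on the left are nonnegative, and the integrand on the right is nonpositive. Consequently $E(T)\to0$, $\dot s=\operatorname{sign}p$ almost everywhere on $\{p\ne0\}$, and $\mathbf 1_{[t_\lambda,T]}N(c)\to|p|$ in $L^1$. Along a further subsequence, the last convergence holds almost everywhere.

The derivative of a Lipschitz function vanishes almost everywhere on the preimage of a null set. Hence $\nu(s(t))$ exists for almost every $t$ with $p\ne0$. At almost every such time, any limit point $\bar c$ of $c(t)$ has $N(\bar c)=|p|$ and $\langle\bar c,e\rangle=p$, so $\bar c=p\nu$. Almost everywhere on $\{p=0\}$, we have $c(t)\to0$.

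Generalized dominated convergence now gives $\mathbf 1_{[t_\lambda,T]}c\to p\nu$ in $L^1$. Thus $\bar m$ is Lipschitz on $(0,T]$, with

$$\sigma\nabla_t\bar m=p\nu-\bar m,\qquad\bar m(0+)=\lim m(t_\lambda).$$

In particular $p$ is continuous on $(0,T]$. As long as $p>0$, we have $\dot s=1$ and $\bar m$ follows (10).

For starts in $Q_\lambda$, (12) puts $\bar m(0+)$ within $(1+C_0/\tau)\varepsilon$ of $m^*$. Choose $\varepsilon$ so small that property 3 keeps $p$ positive along all such solutions of (10). For the start $(\alpha(0),0)$, (12) gives $\bar m(0+)=0$, and Step 2 keeps $p$ positive.

Finally, choose $T>2S$ so that all these solutions of (10) are within $\varepsilon/4$ of $m^*$ after time $T$. These choices depend only on (10). Every sequence therefore has a subsequence with $s(T)-s(0)\to T$ and $\limsup D_\lambda(T)\le\varepsilon/4$. This proves the claim.

**Step 4: discrete runs.** Fix a large $\lambda$ and put $f=f_\lambda$. The set $Q_\lambda$ is compact. By Lemma A.1(a) and the claim, there are a neighborhood $U$ of $\alpha(0)$ and $h_0>0$ with the following property. Over $\lceil T/h\rceil$ steps, every run with $h,\delta\le h_0$ starting in $Q_\lambda$, or in $U$ with zero momentum, stays in $\mathcal U$, completes a lap and ends in $Q_\lambda$. By induction this repeats forever.

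In each block, $\varphi(\theta_k)$ varies by at least half the oscillation of $\varphi$. Hence $h\sum\|\operatorname{grad}\varphi(\theta_k)\|$ over the block is bounded below by a positive constant. On $\mathcal U$ we have $\operatorname{grad}\varphi\perp\operatorname{grad}\psi$, so $\|g_k\|\ge\|\operatorname{grad}\varphi(\theta_k)\|$. This proves attracting circulation, and therefore instability. ∎

### A.4 Instability When $b=1$ and $G>1$

**Step 1: an arc that gains energy.** Since $\tau\kappa>1$, there is a unit speed geodesic with $\ell'(0)>1/\tau$, after reversing its direction if necessary. Take Fermi coordinates $(s,y)$ along a short segment, so that the Christoffel symbols are $O(|y|)$. Put $\psi=|y|^2$.

On a fixed short time interval, solve

$$-\dot\theta\in\Phi(\xi),\qquad\nabla_t\xi=\lambda\operatorname{grad}\psi,$$

starting at the origin with $\langle\xi,-\partial_s\rangle=1$ and $N(\xi)=\ell(0)$. Such an initial vector exists by duality. A solution exists by the Euler argument of Lemma A.1(a). Let $\chi$ be given by Lemma A.2.

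We claim that, for some $\lambda$, we have $\chi>1/\tau$ on a set of positive measure. Suppose not. Then $H=\lambda\psi+N(\xi)$ satisfies $\dot H=\chi N(\xi)\le H/\tau$. Hence $\xi$ is bounded and $|y|=O(\lambda^{-1/2})$.

The tangential momentum $p=\langle\xi,-\partial_s\rangle$ has $\dot p=O(|y|)$, so $p=1+o(1)$ as $\lambda\to\infty$. Therefore

$$\ell(s(t))-o(1)\le N(\xi)\le N(\xi)+\lambda\psi\le e^{t/\tau}\ell(0).\tag{13}$$

Since $s(t)=O(t)$, it follows that $N(\xi)=\ell(0)+O(t)+o(1)$ and $\lambda\psi=O(t)+o(1)$.

Put $Y=\sum_iy_i\partial_{y_i}$. Using $\langle\xi,\dot\theta\rangle=-N(\xi)$, we get

$$\frac d{dt}\langle\xi,Y\rangle=2\lambda\psi+p\dot s-N(\xi)+o(1).$$

As $\langle\xi,Y\rangle=o(1)$, integration yields $s(t)=\ell(0)t+O(t^2)+o(1)$. Insert this in (13), let $\lambda\to\infty$, and then let $t\to0$. We obtain $\ell'(0)\le1/\tau$, a contradiction.

Fix a $\lambda$ given by the claim. Restrict to a short interval around a density point $t_0$ of $\{\chi>1/\tau\}$ with $\xi(t_0)\ne0$. In a chart, the fixed covector $\langle\xi(t_0),\cdot\rangle$ is uniformly negative on $\dot\theta$. Thus $\theta$ is bi-Lipschitz on this interval. Note also that $\nabla_t\xi$ is Lipschitz.

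**Step 2: a periodic solution.** By Lebesgue differentiation, there are disjoint closed subintervals $J_1,J_2$ and smooth functions $\mu_i\ge0$, supported in their interiors, with

$$\int\mu_i(\tau\chi-1)N(\xi)\,dt>0.$$

Traverse $A_1=\theta(J_1)$ forward with $m=\mu_1\xi$. Traverse $A_2=\theta(J_2)$ backward with $m=-\mu_2\xi$. In both cases $-\dot\theta\in\Phi(m)$. The field $g:=m+\tau\nabla_tm$ is Lipschitz and vanishes near the endpoints. Lemma A.2 gives

$$\int_{A_1}\langle g,\dot\theta\rangle\,dt=\int\mu_1(\tau\chi-1)N(\xi)\,dt=:\Delta>0,$$

$$\int_{A_2}\langle g,\dot\theta\rangle\,dt=\int\mu_2(-\tau\chi-1)N(\xi)\,dt<0 .$$

Scale $\mu_2$ so that the second integral is $-\Delta$.

On the two arcs, prescribe the gradient $g$ and the values obtained by integrating $\langle g,\dot\theta\rangle$, starting from $0$ on $A_1$ and from $\Delta$ on $A_2$. In a chart, the prescribed differential is Lipschitz, and the first order Taylor remainder is $O(|t-t'|^2)=O(|\theta(t)-\theta(t')|^2)$. Whitney's theorem [22] states that data with these two properties extend to a $C^{1,1}$ function.

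A compact set of finite length does not disconnect a manifold of dimension at least three. Join the end of $A_1$ to the start of $A_2$ by a piecewise smooth path avoiding the closure of the set where the data differ from $(\Delta,0)$. Prescribe value $\Delta$ and gradient zero on it. Then join the end of $A_2$ to the start of $A_1$ in the same way with data $(0,0)$, also avoiding the first connecting path.

The data extend locally near every point of the resulting closed curve. A partition of unity gives a loss $f$ realizing them. Traverse the connecting paths admissibly with $m=0$, which is allowed because $\Phi(0)$ is the whole unit ball.

This is a periodic solution of (2) with positive mean gradient norm. By Lemma A.1(b), its samples are runs with $\delta\to0$ as $h\to0$. Their long run mean gradient norms converge to that positive value. Hence $(1,\tau)$ is unstable. ∎

## B Proofs for Section 5

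### B.1 Proof of Theorem 5.1

By Theorem 4.1, stability of $(1,\tau)$ for all $\tau$ is equivalent to $\kappa=0$. This says that $F(\dot\gamma)$ is constant along geodesics. On a compact manifold of negative curvature, the geodesic flow has a dense orbit in the unit tangent bundle [20]. By continuity, $F$ is then constant on that bundle.

For the second part, let $\rho\ge1$ be the supremum of $F(Pv)/F(v)$ over all parallel transports $P$ and all $v\neq0$. Paths can be reversed, so $F$ is parallel exactly when $\rho=1$. We use three facts.

First, the triangle inequality gives $\Gamma\le\rho$.

Second, traverse a unit speed geodesic with $\dot s=\ell(s)$ and $s(0)=0$. This path is admissible, so

$$\Gamma(\sigma)\ge\frac1{\ell(0)}\int_0^\infty e^{-r}\,\ell\big(s(\sigma r)\big)\,dr.\tag{14}$$

If $\kappa>0$, choose a geodesic with $\ell'(0)>0$. The right side is $1+\sigma\ell'(0)+o(\sigma)$, which exceeds one for small $\sigma$.

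Third, suppose $\kappa=0$. Follow any admissible path of finite duration, with transport $P$. Continue along a geodesic with initial velocity $-v$, where $F(v)=1$. This continuation is admissible, and $w(0)\to P^{-1}v$ as $\sigma\to\infty$. Hence

$$\kappa=0\quad\Longrightarrow\quad\lim_{\sigma\to\infty}\Gamma(\sigma)=\rho.\tag{15}$$

If $F$ is parallel, the first fact gives $G\le b<1$. Otherwise, the second or third fact gives a $\sigma$ with $\Gamma(\sigma)>1$. Any $b\in(1/\Gamma(\sigma),1)$ is then unstable at $\tau=\sigma/(1-b)$.

Finally, the Berger–Simons theorem [18] states that an irreducible restricted holonomy group is transitive on the unit sphere, unless the manifold is locally symmetric of rank at least two. In the transitive case, a parallel norm is a constant multiple of $\|\cdot\|$. ∎

### B.2 Proof of Theorem 5.2

**Symmetric spaces.** Parallel transport along a geodesic is the differential of a transvection. On these spaces, transvections act by left and right orthogonal multiplication and preserve the spectral norm. Approximating paths by geodesic polygons gives $\rho=1$ and $\kappa=0$.

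**Stiefel manifolds.** Geodesics and parallel fields satisfy [21]

$$\ddot Y=-Y\dot Y^\top\dot Y,\qquad\dot v=-\tfrac12Y(\dot Y^\top v+v^\top\dot Y).$$

Along a geodesic, the skew matrix $A=Y^\top\dot Y$ is constant, and $B=\dot Y^\top\dot Y$ satisfies $\dot B=AB-BA$, as noted in [21]. The Gram matrix of $[Ye^{tA},\dot Ye^{tA}]$ is therefore constant. Hence

$$\big(Y(t),\dot Y(t)\big)=\big(Q_tY(0)e^{-tA},\,Q_t\dot Y(0)e^{-tA}\big)$$

for some $Q_t\in O(n)$. Every invariant norm thus has $\kappa=0$.

To see that the spectral norm is not parallel, use standard basis vectors and take

$$Y=[e_1,\dots,e_r],\qquad \dot Y=e_ne_2^\top,\qquad v=(e_2+e_n)e_1^\top-e_1e_2^\top .$$

Then $v^\top v=\operatorname{diag}(2,1,0,\dots,0)$ and $\dot v=-\frac12(e_2e_1^\top+e_1e_2^\top)$. The largest eigenvalue of $v^\top v$ has derivative $2\langle ve_1,\dot ve_1\rangle=-1$. Thus $\rho>1$, and (15) proves the assertion with $b_0=1/\rho$.

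**Spheres.** Put $\varkappa=\sqrt{d-1}$. Let $z$ be an ambient subgradient of the $\ell_1$ or nuclear norm at a tangent vector $\xi\ne0$. Then $\|z\|^2\le d$ and $\langle z,\xi/\|\xi\|\rangle\ge1$. Since $\xi\perp\theta$, we get $|\langle z,\theta\rangle|\le\varkappa$.

Parallel fields satisfy $\dot\xi=-\langle\xi,\dot\theta\rangle\theta$. Therefore, almost everywhere,

$$\Big|\frac d{dt}N(\xi)\Big|\le\varkappa\,N(\xi)F(\dot\theta).$$

Transport along a path of $F$ length $t$ thus distorts $N$, and by duality $F$, by a factor at most $e^{\varkappa t}$. Hence $\kappa\le\varkappa$. If $x=\tau\varkappa<1$, then $G(1,\tau)<1$, and for $b<1$,

$$G(b,\tau)\le\frac b{1-(1-b)x}<1 .$$

For the converse, take the great circle

$$\theta(s)=\varkappa^{-1}(0,1,\dots,1)\cos s+e_1\sin s,$$

using diagonal matrices in the matrix case. The unit ball of $F$ is the tangent projection of the ambient $\ell_\infty$ or spectral ball. That ambient ball meets the plane of the circle in a rectangle with half sides $\varkappa$ and $1$. Thus $\ell(s)$ is the support function of this rectangle at $\dot\theta(s)$:

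$$\ell(s)=\varkappa|\sin s|+|\cos s|.$$

This proves $\kappa=\varkappa$, and with it the assertion for $b=1$.

Now fix $x>1$ and $b\in(0,1)$, and let $d\to\infty$. In the variables $X=\varkappa s$ and $t'=\varkappa t$, the equation $\dot s=\ell(s)$ tends to $dX/dt'=1+X$. Hence $\ell(s(\sigma r))\to e^{(1-b)xr}$ for each $r$. By (14) and Fatou's lemma,

$$\liminf_{d\to\infty}G\ge b\int_0^\infty e^{-(1-(1-b)x)r}\,dr>1,$$

because $1-(1-b)x<b$. Theorem 4.1 completes the proof. ∎

### B.3 Proof of Proposition 5.3

With $q$ as in (8), the modified update gives

$$N(m_{k+1})\le N(\tilde m_k)\le qN(m_k)+(1-q)N(c_k).$$

Also, $(1-\beta_1)\langle g_k,u_k\rangle\ge N(c_k)-\beta_1N(m_k)$. By (7), the function $V_k=f(\theta_k)+\beta_1\tau N(m_k)$ therefore satisfies

$$V_{k+1}-V_k\le-hN(c_k)+Ch^2 .$$

Since $m_0=0$, it follows that

$$h\sum_{k<K}N(m_k)\le h\sum_{k<K}N(c_k)\le C(1+Kh^2).\tag{16}$$

The momenta are bounded, because $N(m_{k+1})\le\beta_2N(m_k)+(1-\beta_2)N(g_k)$. The scaling factor is $1-O(h)$, because $N$ is homogeneous and locally Lipschitz. Using the Lipschitz continuity of the gradient, we obtain

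$$\langle g_{k+1},m_{k+1}\rangle-\langle g_k,m_k\rangle=\frac h\tau\|g_k\|^2+O\big(h(\|m_k\|+\|c_k\|)\big).$$

Sum over $k<K$, apply (16), and divide by $hK$. ∎
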